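# Convergence of Weighted Triplet Q-Learning via the Tail of the Noise Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Dong, Shen and Hoi showed that weighted Triplet Q-learning converges with probability 1 in a finite discounted Markov decision process. Their proof leaves the main work to a quoted stochastic approximation lemma. In this paper, we prove the same theorem using only one outside result, the convergence of $L^2$-bounded martingales. We add to the current error the sum of all noise terms still to come. The noise then cancels from the recursion, and a short deterministic argument finishes the proof. Rewards may be unbounded, learning rates may be random, and exploration may depend on the whole history. The same substitution also gives a short proof of the quoted lemma itself.**

***Index Terms*—Q-learning, triplet critics, almost sure convergence, stochastic approximation.**

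## I. Introduction

Q-learning [15] underlies much of modern reinforcement learning, but maximizing over noisy estimates biases its targets upward [12]. Double Q-learning [4] and the clipped variant used in TD3 [3] counter this with a second critic. Wu *et al.* [17] observed that the minimum of two critics is biased downward, and mixed it with a third critic. Their main guarantee [17, Theorem 2] is that the tabular form of this method, weighted Triplet Q-learning, converges to the optimal action-value function.

Convergence proofs for such methods are usually reductions. Those in [3], [4], [17] invoke a lemma of Singh *et al.* [10], and that of Maxmin Q-learning [7] invokes a theorem of Tsitsiklis [13]. The cited results contain the difficulty: one must show that the noise averages out, that the iterates stay bounded, and that asynchronous updates still contract.

The closest earlier approach is that of Szepesvári and Littman [11], which also appears in Wainwright's analysis of synchronous Q-learning [14]. It measures the noise at the optimal value function and compares the iterates with a running average of that noise. This average needs a convergence theorem of its own. We remove that step by replacing the average of past noise with the sum of future noise, which tends to zero because it is the tail of a convergent series.

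Shifting an iterate by future noise terms is a known device, called the perturbed state method in stochastic approximation [6]. Our contribution is the way it is used here, which we have not found in earlier work:

- We give a complete proof of the convergence theorem of [17] that needs no Robbins–Monro theorem, summation by parts, Lyapunov function, rescaling, or auxiliary decision process.
- Separately, we prove the lemma of Singh *et al.* by the same substitution. Rescaling by the running maximum acts as an increase of the learning rate, so stability and convergence follow together.

## II. Preliminaries

Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma$, and put $X=\mathcal S\times\mathcal A$. Each pair $x\in X$ determines a joint law of a reward $r$ and a next state $s'$, with expectation $\mathbb E_x$. The optimal action-value function is defined by the Bellman equation

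$$Q^*(x)=\mathbb E_x[r+\gamma V^*(s')],\qquad V^*(s)=\max_a Q^*(s,a). \tag{1}$$

A *table* is a real function on $X$. Operations on tables are entrywise, scalars are treated as constant tables, and $\|\cdot\|$ is the maximum norm.

### A. Sampling Model

As in [17], the history is an increasing sequence of $\sigma$-fields $P_t$. The visited pair $x_t=(s_t,a_t)$ and the table of learning rates $\alpha_t$ are $P_t$-measurable. The outcome $(r_t,s'_t)$ is $P_{t+1}$-measurable, and its conditional law given $P_t$ is the law determined by $x_t$. On a single trajectory $s'_t=s_{t+1}$, but we do not require this.

### B. Weighted Triplet Q-Learning

The algorithm keeps three tables $Q^A,Q^B,Q^C$ with arbitrary initial values, and a weight $\beta\in[0,1]$. At time $t$ it picks any $a^*\in\arg\max_a Q^A_t(s'_t,a)$ and forms

$$v_t=\beta\min\{Q^A_t(s'_t,a^*),\,Q^B_t(s'_t,a^*)\}+(1-\beta)\,Q^C_t(s'_t,a^*). \tag{2}$$

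All three tables then move toward the same target:

$$Q^i_{t+1}=(1-\alpha_t)Q^i_t+\alpha_t(r_t+\gamma v_t),\qquad i\in\{A,B,C\}. \tag{3}$$

## III. The Underestimation Bias

The target (2) is motivated by the following formula [17, Theorem 1]. It is not needed for convergence. We include it for completeness, with the classical symmetry proof.

**Theorem 1:** If $Y^1,\dots,Y^M$ are independent and uniform on $[-\varepsilon,\varepsilon]$, then $\mathbb E[\min_i Y^i]=-\frac{M-1}{M+1}\varepsilon$.

*Proof:* Write $Y^i=\varepsilon(2U_i-1)$ with $U_i$ uniform on $[0,1]$, and draw one more independent uniform variable $U_0$. Each of the $M+1$ variables is equally likely to be the smallest, so

$$\mathbb E\Big[\min_{i\ge1}U_i\Big]=\Pr\Big(U_0<\min_{i\ge1}U_i\Big)=\frac1{M+1}.$$

Hence $\mathbb E[\min_iY^i]=\varepsilon\big(\frac2{M+1}-1\big)$. ■

## IV. Convergence via the Noise Tail

### A. Triplet Critics

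We first prove two elementary lemmas, neither of which is new in substance. The first is a textbook consequence of the fact that a martingale with uniformly bounded second moments converges with probability 1 [16, Ch. 12]. The second is a form of the standard argument for asynchronous contractions [2].

**Lemma 1:** Let $\alpha_t\in[0,1]$ be $P_t$-measurable, with $\sum_t\alpha_t^2<\infty$ with probability 1. Let $\xi_t$ be real and $P_{t+1}$-measurable, with $\mathbb E[\xi_t\mid P_t]=0$ and $\mathbb E[\xi_t^2\mid P_t]\le C$ for a constant $C$. Then $\sum_t\alpha_t\xi_t$ converges with probability 1.

*Proof:* Fix a positive integer $n$, and keep the $t$-th term only on the $P_t$-measurable event $\sum_{k\le t}\alpha_k^2\le n$. The resulting partial sums form a martingale with second moments at most $Cn$, so they converge with probability 1. On almost every path, some $n$ keeps every term. ■

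**Lemma 2:** Let $X$ be finite, $0\le\gamma<1$ and $0\le c_t\to0$. Suppose that $\alpha_t(x)\in[0,1]$ and $\sum_t\alpha_t(x)=\infty$ for every $x$. If a sequence of tables satisfies

$$|z_{t+1}|\le(1-\alpha_t)|z_t|+\alpha_t\big(\gamma\|z_t\|+c_t\big), \tag{4}$$

then $z_t\to0$.

*Proof:* By induction, $\|z_t\|\le D:=\max\{\|z_0\|,\ \sup_k c_k/(1-\gamma)\}$, so $L=\limsup_t\|z_t\|$ is finite. Take any $b>\gamma L$. From some time $n$ on, $\gamma\|z_t\|+c_t\le b$, and (4) gives $|z_{t+1}|-b\le(1-\alpha_t)(|z_t|-b)$. Therefore

$$|z_t(x)|-b\le D\prod_{k=n}^{t-1}\big(1-\alpha_k(x)\big)\longrightarrow0,$$

where the limit follows from $1-u\le e^{-u}$. As $X$ is finite, $L\le b$. Letting $b\downarrow\gamma L$ gives $L\le\gamma L$, so $L=0$. ■

**Theorem 2:** Assume the following conditions:

1) The MDP is finite.
2) $0\le\gamma<1$.
3) For every $x$, with probability 1, $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$, $\sum_t\alpha_t(x)^2<\infty$, and $\alpha_t(x)=0$ whenever $x\ne x_t$.
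4) The reward has finite variance at every state-action pair.

Then $Q^A_t$, $Q^B_t$ and $Q^C_t$ converge to $Q^*$ with probability 1.

This is [17, Theorem 2]. The three further conditions listed there (tabular storage, infinitely many visits to each pair, and infinitely many updates of each table) are contained in (3) and condition 3.

*Proof:* Put $\Delta_t=Q^A_t-Q^*$ and $d_t=\max_i\|Q^i_t-Q^A_t\|$. As noted in [3], [17], the update (3) multiplies each difference $Q^i_t-Q^A_t$ by $1-\alpha_t$. Hence $d_t\to0$ with probability 1, and it suffices to show that $\Delta_t\to0$.

Define the scalars

$$\xi_t=r_t+\gamma V^*(s'_t)-Q^*(x_t),\qquad e_t=\gamma\big(v_t-V^*(s'_t)\big).$$

Since $\alpha_t$ vanishes away from $x_t$, (3) becomes

$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t(e_t+\xi_t). \tag{5}$$

By (2), $v_t$ is within $d_t$ of $\max_aQ^A_t(s'_t,a)$, which in turn is within $\|\Delta_t\|$ of $V^*(s'_t)$. Thus $|e_t|\le\gamma\|\Delta_t\|+d_t$.

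By (1), $\mathbb E[\xi_t\mid P_t]=0$. The conditional variance of $\xi_t$ is at most $\max_x\mathrm{Var}_x[r+\gamma V^*(s')]$, a finite constant by conditions 1 and 4. Apply Lemma 1 at each $x$. With probability 1, the tail

$$R_t=\sum_{k\ge t}\alpha_k\xi_k$$

is a well-defined table and tends to $0$. Fix a path on which this and condition 3 hold, and set $z_t=\Delta_t+R_t$. Adding $R_{t+1}=R_t-\alpha_t\xi_t$ to (5) cancels the noise:

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t(e_t+R_t). \tag{6}$$

Since $\|\Delta_t\|\le\|z_t\|+\|R_t\|$, we have

$$\|e_t+R_t\|\le\gamma\|z_t\|+\underbrace{d_t+2\|R_t\|}_{c_t\,\to\,0}.$$

Lemma 2 gives $z_t\to0$, and so $\Delta_t=z_t-R_t\to0$. ■

The table $R_t$ depends on the future. This is harmless, because no expectation is taken after it is introduced.

### B. State-Dependent Noise

The proof of Theorem 2 is now complete. The method also proves the general lemma of Singh *et al.* [10], which extends a theorem of Jaakkola *et al.* [5] and is quoted without proof as [17, Lemma 1]. There the noise may grow with the iterate. Following an idea of Tsitsiklis [13], we normalize it by a running maximum.

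**Theorem 3:** Let $\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_tF_t$, where the tables $\Delta_t$ and $\alpha_t$ are $P_t$-measurable and the table $F_t$ is $P_{t+1}$-measurable. Assume that, with probability 1:

1) $X$ is finite.
2) $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x$.
3) $h_t=\mathbb E[F_t\mid P_t]$ satisfies $\|h_t\|\le\kappa\|\Delta_t\|+c_t$, where $0\le\kappa<1$ and $0\le c_t\to0$.
4) $\mathrm{Var}[F_t(x)\mid P_t]\le K(1+\|\Delta_t\|)^2$ for every $x$, where $K$ is a constant.

Then $\Delta_t\to0$ with probability 1.

*Proof:* Let $G_t=\max\{1,\|\Delta_0\|,\dots,\|\Delta_t\|\}$. The entries of $(F_t-h_t)/G_t$ have conditional mean zero and conditional variance at most $4K$. By Lemma 1, on almost every path,

$$R_t=\sum_{k\ge t}\alpha_k(F_k-h_k)/G_k$$

exists and tends to $0$. Put $z_t=\Delta_t/G_t+R_t$. The cancellation in (6) now reads

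$$\Delta_{t+1}/G_t+R_{t+1}=(1-\alpha_t)z_t+\alpha_t(h_t/G_t+R_t).$$

Multiply by $\lambda_t=G_t/G_{t+1}\in(0,1]$ and add $(1-\lambda_t)R_{t+1}$:

$$z_{t+1}=\lambda_t(1-\alpha_t)z_t+\lambda_t\alpha_t(h_t/G_t+R_t)+(1-\lambda_t)R_{t+1}.$$

The three coefficients are nonnegative and sum to 1. Both $h_t/G_t+R_t$ and $R_{t+1}$ have norm at most $\kappa\|z_t\|+c'_t$, where

$$c'_t=c_t+2\|R_t\|+\|R_{t+1}\|\to0.$$

So (4) holds with $\kappa$, $c'_t$ and the learning rates $\alpha'_t=1-\lambda_t(1-\alpha_t)$, which satisfy $\alpha_t\le\alpha'_t\le1$. Lemma 2 gives $z_t\to0$, and hence $\|\Delta_t\|/G_t\to0$.

This ratio equals 1 whenever $G_t>G_{t-1}$. Therefore $G_t$ is eventually constant, and $\Delta_t\to0$. ■

## V. Comparison and Analysis

### A. Comparison with Earlier Proofs

When the three initial tables coincide, (3) is ordinary Q-learning. Any proof of Theorem 2 therefore proves that Q-learning converges, and should be compared with complete proofs of that fact. Table I lists steps of the earlier arguments that are absent from Section IV-A.

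TABLE I: Steps that the proof of Theorem 2 avoids.

| Approach | Steps avoided |
|---|---|
| General stochastic approximation [5], [10], [13], as invoked in [3], [4], [7], [17] | Convergence of averaged noise; stability by rescaling |
| Action replay [8], [15] (bounded rewards) | Construction and analysis of an auxiliary MDP; a Robbins–Monro theorem |
| Comparison at the fixed point [11] | Convergence of averaged noise; a rescaling lemma for homogeneous processes |
| Martingale proof in the survey [1] | Passage from martingale sums to sums weighted by products of update factors |
| Lyapunov method [18] (fixed behavior policy) | A smooth substitute for the maximum norm; a drift estimate; the Robbins–Siegmund theorem [9] |

The shortest alternative we can assemble from these works combines the noise $\xi_t$ of [11], [14] with Lemma 2. It subtracts from $\Delta_t$ the running average

$$W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t,$$

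and must then prove that $W_t\to0$. The usual ways are to follow Lemma 1 with a summation by parts, or to derive the Robbins–Siegmund theorem from martingale convergence and apply it to $W_t^2$. Our proof omits this step and adds none in its place. The saving over this combination is one convergence theorem, and the saving over the published arguments is larger.

### B. Role of the Assumptions

Section IV-A uses the sampling law, the finite variance and the square summability of the learning rates only to make $\sum_t\alpha_t\xi_t$ converge. Everything else holds path by path, so no bound on the rewards and no mixing assumption is needed.

The form of (2) is used only through the inequality $|v_t-\max_aQ^A_t(s'_t,a)|\le d_t$. The same proof therefore covers any finite number of critics with a common target and common learning rates, provided that $v_t$ lies between their smallest and largest values at $(s'_t,a^*)$. This includes clipped Double Q-learning [3] and weights $\beta_t\in[0,1]$ that vary arbitrarily with time and data.

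## VI. Conclusion

We have proved the convergence of weighted Triplet Q-learning under the original hypotheses, using one martingale series, one substitution and one deterministic contraction lemma. Because the tail of the noise series cancels the noise exactly, no separate averaging theorem is required. After normalization by the running maximum, the same steps prove the stochastic approximation lemma on which the original argument depended.
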